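# Kernel Decision Rules with Sampled Constraints: Guarantees and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze a heuristic of Bertsimas and Koduri (2022) that fits a regularized kernel decision rule subject to feasibility at $n$ data points and projects later decisions onto the feasible set. For convex Lipschitz costs and bounded kernels, its expected regret against feasible rules of bounded norm is $O(\sqrt{D/n})$ when $D\le n$. Here $D$ is the smallest of the decision dimension, the reciprocal of a Slater margin, and the reciprocal of the spectral regularization parameter. Linear-kernel instances, chosen for each $n$, show that no regularization weight improves the three terms. Without spectral regularization, the dimension term is sharp up to a constant for dimensions between order $\log n$ and $n$. When the dimension is unrestricted, the other two terms are sharp up to logarithms. With only sign constraints, no spectral regularization, and constant functions of at most polylogarithmic norm, the worst-case rate is $n^{-1/3}$ up to logarithms, compared with $n^{-1/2}$ without constraints.

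*Key words:* data-driven optimization, reproducing kernel Hilbert space, sampled constraints, stability, lower bounds

## 1. Introduction

Many decisions made with auxiliary data can be written as

$$\min_{z\in\mathcal Z}\ \mathbb E[c(z;y)\mid x=x^0],\tag{1}$$

where the cost $c$ and the convex set $\mathcal Z\subseteq\mathbb R^d$ are known, and the distribution is seen only through a sample $\{(x^i,y^i)\}_{i=1}^n$. For example, a retailer orders $d$ products after reading a weather forecast $x^0$. The demands $y$ are uncertain, and the orders must be nonnegative and fit within several capacity limits.

Bertsimas and Koduri (2022) predict the optimizer of (1) with a function in a reproducing kernel Hilbert space, chosen to minimize empirical cost plus $\lambda$ times its squared norm. Without constraints, the regularizer makes this function insensitive to any one observation. Their resulting error bound does not involve $d$.

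Their Section 6.2 offers two ways to handle constraints. One moves them into the objective. The other imposes them at the observed covariates and projects any infeasible decision onto $\mathcal Z$. They point out that they have no guarantee for the latter, which we call the *sampled-constraint method*. We ask how much of the unconstrained theory extends to it.

### 1.1. Our Approach

An observation contributes a cost with weight $1/n$, but it also contributes a constraint whose multiplier can be much larger. Our upper bounds mostly come from controlling these multipliers. Our lower bounds come from instances in which the constraints force the rule of least norm to memorize the sample.

Let $\sigma$ be the small quantity that Bertsimas and Koduri add to the spectrum of the kernel matrix for numerical reasons. Let $r$ be a Slater margin. The table gives the worst-case regret at the best $\lambda$, for convex Lipschitz costs, bounded kernels, and a feasible benchmark of bounded norm.

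| Setting | Regret | Sharp up to |
|---|---|---|
| $\sigma=0$, $\log n\lesssim d\le n$ | $\sqrt{d/n}$ | a constant |
| $1/n\le\max(r,\sigma)\le1$, any $d$ | $1/\sqrt{n\max(r,\sigma)}$ | logarithms |
| $\sigma=0$, sign constraints, any $d$, constants of polylogarithmic norm | $n^{-1/3}$ | logarithms |

Thus the dimension-free guarantee can disappear entirely, and even sign constraints change the exponent. Spectral regularization of constant size restores the rate $n^{-1/2}$.

Section 2 discusses related work, and Section 3 defines the method. Sections 4 and 5 treat general feasible sets and sign constraints. Section 6 shows that any one instance has few bad sample sizes. All proofs are in the electronic companion that follows the references.

## 2. Literature Review

One line of work learns decision rules from auxiliary data. Ban and Rudin (2019) and Bertsimas and Kallus (2020) study linear rules, and Bertsimas and Koduri (2022) develop the kernel version. Its analysis rests on the stability of regularized minimization (Bousquet and Elisseeff 2002). Shalev-Shwartz et al. (2010) use stability to obtain the dimension-free rate $n^{-1/2}$, which is optimal (Nemirovski and Yudin 1983). These arguments require the feasible region to be independent of the sample.

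A second line studies sampled constraints. Calafiore and Campi (2005) bound the probability of violation in terms of the number of variables, which here is $nd$. Mohajerin Esfahani et al. (2015) use a Slater point to obtain dimension-dependent bounds on the optimal value. Lauer (2024) gives margin-based violation bounds, and Boero et al. (2026) study learning under pointwise constraints through duality. Our concern is the cost of the decision after projection.

A third line constructs convex problems on which empirical minimization fails (Shalev-Shwartz et al. 2010, Feldman 2016, Burla and Livni 2026). The closest results concern vector-valued linear prediction. The contraction inequality of Maurer (2016) yields the rate $\sqrt{d/n}$, and Schliserman and Koren (2024) show that an empirical minimizer can be essentially this slow. In these examples, a suitable quadratic regularizer removes the failure.

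We borrow several ideas. Leave-one-out bounds in terms of dual variables appear in Zhang (2003). The cost in Section EC.3 is adapted from Feldman (2016). Letting the output of a linear rule identify its input is an idea of Magen and Shamir (2023). The argument of Section 6 combines the monotonicity of expected sample optima (Mak et al. 1999) with a progress argument familiar from coresets (Bădoiu and Clarkson 2003).

### 2.1. Contributions

Our main contribution is three lower bounds. They hold for the unique solution of the regularized problem, for all $\lambda>0$ simultaneously, and with a feasible set that does not depend on $x$. Choosing $\lambda$ by validation therefore does not avoid them. We know of no earlier lower bounds of this kind.

We also prove the corresponding upper bounds. The one in terms of $d$ is a standard contraction argument. To our knowledge, those in terms of $r$ and $\sigma$, the rate $n^{-1/3}$, and the count of bad sample sizes are new.

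## 3. Overview of the Sampled-Constraint Method

Let $\mathcal H$ be the separable Hilbert space of a kernel $K$, and let $\mathcal H^d$ be the product of $d$ copies. We write $\|\cdot\|$ for their norms, $|\cdot|$ for the Euclidean norm, and $\Pi$ for Euclidean projection onto $\mathcal Z$. Observations are independent and identically distributed. The symbols $c_0,C_0,C$ denote positive absolute constants.

**Definition 1.** An instance is *admissible* if the following hold.

1. $K(x,x)\le1$ for all $x$, and $\mathcal Z$ is closed and convex.
2. Each $c(\cdot;y)$ is convex and 1-Lipschitz on $\mathbb R^d$, and $c(0;y)$ is integrable.
3. A benchmark $z^*\in\mathcal H^d$ satisfies $\|z^*\|\le1$ and $z^*(x)\in\mathcal Z$ almost surely.

It has *margin* $r\in[0,1]$ if, for some $z^\circ\in\mathcal H^d$ with $\|z^\circ\|\le1$, the ball of radius $r$ around $z^\circ(x)$ lies in $\mathcal Z$ almost surely.

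For $\lambda>0$ and $\sigma\in[0,1]$, the method solves

$$\min_{f\in\mathcal H^d,\ u_i\in\mathbb R^d}\ \frac1n\sum_{i=1}^n c(z_i;y^i)+\lambda\Big(\|f\|^2+\sum_{i=1}^n|u_i|^2\Big)\quad\text{s.t.}\quad z_i=f(x^i)+\sqrt\sigma\,u_i\in\mathcal Z,\tag{2}$$

and takes the decision $\Pi f(x^0)$. Its *regret* is the sample-dependent quantity

$$R=\mathbb E_{x,y}\big[c(\Pi f(x);y)-c(z^*(x);y)\big].$$

Let $\widehat K$ be the kernel matrix. For $\sigma>0$, eliminating $f$ and $u$ turns the regularizer into $\lambda\sum_{t=1}^d(z^t)^T(\widehat K+\sigma I)^{-1}z^t$, where $z^t$ lists the $t$th coordinates of the $z_i$. So (2) is formulation (16) of Bertsimas and Koduri with $\lambda_{\rm spec}=\sigma$ and the constraints added.

The coefficients of $f$ are $(\widehat K+\sigma I)^{-1}z^t$, whereas they write $\widehat K^{-1}z^t$ for this last step. The two agree when $\sigma=0$. For $\sigma>0$, our results concern the version that uses the regularized matrix in both steps.

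**Definition 2.** An admissible instance is *linear* if $K(x,x')=x^Tx'$, the distribution has finite support, the costs are nonnegative, and $z^*$ has zero cost.

In a linear instance, the benchmark solves (1) exactly. All our lower bounds use such instances, so none of them comes from approximation error.

## 4. General Feasible Sets

### 4.1. Theoretical Guarantees

**PROPOSITION 1 (Finite sample bound).** *Consider an admissible instance with margin $r$, and let $D=\min\{d,1/r,1/\sigma\}$, with $1/0=\infty$. If $D/n\le\lambda\le1$, then*

$$\mathbb E[R]\le\lambda+\frac{7D}{\lambda n}.$$

*In particular, if $D\le n$ and $\lambda=\sqrt{D/n}$, then $\mathbb E[R]\le8\sqrt{D/n}$.*

Section EC.1 contains the proof. A margin controls the sum of the norms of the dual variables, and spectral regularization controls the sum of their squares.

The choice $\sigma=1$ gives the rate $n^{-1/2}$ on every admissible instance. The lower bounds below therefore concern the method with small $\sigma$. The instances themselves are easy to learn.

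### 4.2. Lower Bound in the Decision Dimension

**PROPOSITION 2 (Sharpness in the dimension).** *Assume the following.*

1. *$n\ge2$ and $C_0\log n\le d\le n$.*
2. *$\sigma=0$.*

*Then there is a linear instance with a polytope $\mathcal Z\subset\mathbb R^d$ such that, at each sample size between $n$ and $n+n/d$, with probability at least $1/2$,*

$$R\ge c_0\sqrt{d/n}\qquad\text{for all }\lambda>0.$$

The construction is in Section EC.3. The sample falls into about $n/d$ groups, and the constraints make the rule name a superset of each group's observations. Naming additional points increases the norm, so the regularizer selects the sample itself. When $d=n$, the regret is bounded away from zero with a bounded number of covariates.

### 4.3. Lower Bound in the Margin and the Spectral Parameter

The polytope in Proposition 2 is extremely thin. The next result shows that the loss persists, at the rate of Proposition 1, when a margin and spectral regularization are both present.

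**PROPOSITION 3 (Sharpness in the margin and spectral parameter).** *Fix $r,\sigma\in[0,1]$, and let $D=\min\{n,1/r,1/\sigma\}$. Assume the following.*

1. *$n\ge C_0$.*
2. *$D\ge C_0\log^{12}n$.*

*Then there is a linear instance with margin $r$ and polyhedral $\mathcal Z$, in some finite dimension, such that with probability at least $1/2$,*

$$R\ge\frac{c_0}{\log^{14}n}\sqrt{D/n}\qquad\text{for all }\lambda>0.$$

The proof, in Section EC.5, specifies primal and dual solutions for almost all samples and builds $\mathcal Z$ from their supporting half-spaces. When Condition 2 fails, Proposition 1 is already within logarithms of the optimal rate $n^{-1/2}$. We have not optimized the logarithms or the dimension, which is very large.

## 5. Sign Constraints

The experiments of Bertsimas and Koduri constrain only the signs of the decisions. We therefore consider $\mathcal Z=\{z:z_t\ge0\text{ for }t\in I\}$, where $I$ is any set of coordinates.

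### 5.1. Theoretical Guarantees

**PROPOSITION 4 (Finite sample bound for sign constraints).** *Consider an admissible instance with sign constraints, and let $\sigma=0$. Assume the following.*

1. *The constant function $1$ belongs to $\mathcal H$ and has norm $\beta$.*
2. *$n\ge3$ and $\lambda=(\beta/n)^{1/3}\sqrt{\log n}\le1$.*

*Then $\mathbb E[R]\le C\lambda$, whatever the value of $d$.*

The proof is in Section EC.1. The multipliers of sign constraints cannot cancel one another, and each coordinate of the rule is nearly feasible at a new point. Each fact gains a factor of about $\sqrt n$.

### 5.2. Lower Bound

**PROPOSITION 5 (Sharpness for sign constraints).** *Let $\sigma=0$ and $n\ge C_0$. There is a linear instance with sign constraints, $d\le Cn\log n$, and $\beta\le C\sqrt{\log n}$ such that, with probability at least $1/2$,*

$$R\ge\frac{c_0}{n^{1/3}\log^5n}\qquad\text{for all }\lambda>0.$$

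The proof is in Section EC.4. A new observation violates one sign constraint by only about $n^{-1/2}$, but the cost amplifies the effect on the fitted rule to about $n^{-1/3}$.

## 6. Extension: Varying the Sample Size

Our hard instances depend on $n$. For $\sigma=0$, the following result shows that some such dependence is necessary.

**PROPOSITION 6 (Few bad sample sizes).** *Fix an admissible instance and $\epsilon\in(0,1]$. Let $\sigma=0$ and $\lambda=\epsilon/2$. Then $\mathbb E[R]>\epsilon$ for at most $9/\epsilon^2$ values of $n$.*

The proof is in Section EC.1. Without constraints, the bad sample sizes lie among the first $O(1/\epsilon^2)$ integers. With constraints, they are no more numerous, but Proposition 2 shows that $\Omega(1/\epsilon^2)$ of them can occur near $d/\epsilon^2$. Collecting more data can thus increase the expected regret substantially.

Randomization gives a remedy. Keep only the first $n'$ observations, with $n'$ uniform on $\{\lceil n/2\rceil,\dots,n\}$. With probability at least $1-18/(\epsilon^2n)$ over $n'$, the expected regret is at most $\epsilon$.

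## 7. Conclusion

For convex Lipschitz costs and bounded kernels, we obtained finite sample guarantees for the sampled-constraint method. Linear-kernel examples show that their dependence on the dimension is sharp, as is their dependence on the margin and spectral parameter up to logarithms. The spectral parameter, introduced to help the solver, also removes the statistical cost of the constraints when it is of constant size.

We have not determined the rate when $d$, $1/r$, and $1/\sigma$ are all restricted at once, or whether the lower bounds hold for the Gaussian kernel.

# Electronic Companion

## EC.1. Proofs of the Upper Bounds

A rule $f$ solves (2) if there are vectors $a_i$ and subgradients $g_i\in\partial c(z_i;y^i)$ such that

$$f=\sum_iK(x^i,\cdot)a_i,\qquad z_i=f(x^i)+\sigma a_i\in\mathcal Z,\qquad\langle2\lambda na_i+g_i,\,z-z_i\rangle\ge0\quad\forall z\in\mathcal Z.\tag{EC.1}$$

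In that case $u_i=\sqrt\sigma a_i$. Such vectors exist whenever $\sigma>0$, $r>0$, or $\mathcal Z$ is polyhedral, by the subdifferential sum and chain rules (Rockafellar 1970, Theorems 23.8 and 23.9).

Suppose one of these three conditions holds. Draw $n+1$ observations. Let $f,a_i,z_i$ solve (2) on all of them, keeping the weight $1/n$ on each cost. Let $f_{-i}$ be the solution without observation $i$, with vectors $a_j',z_j'$, and put $\Delta_i=\|f-f_{-i}\|$.

Monotonicity of subdifferentials gives $\sum_{j\ne i}\langle a_j-a_j',z_j-z_j'\rangle\le0$. Substituting (EC.1) yields

$$\Delta_i^2\le\langle a_i,f(x^i)-f_{-i}(x^i)\rangle,\qquad\text{so}\qquad\Delta_i\le|a_i|.\tag{EC.2}$$

Let $\Gamma=\frac1n\sum_{i=1}^{n+1}[c(z^*(x^i);y^i)-c(z_i;y^i)]$. Comparison with $z^*$ gives

$$-\Gamma\le\lambda-\lambda\|f\|^2-\lambda\sigma\sum_i|a_i|^2.\tag{EC.3}$$

Since $z_i\in\mathcal Z$, we have $|\Pi f_{-i}(x^i)-z_i|\le\Delta_i+\sigma|a_i|$. By exchangeability,

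$$\mathbb E[R]\le\frac n{n+1}\,\mathbb E\Big[-\Gamma+\frac1n\sum_i(\Delta_i+\sigma|a_i|)\Big].\tag{EC.4}$$

**Proof of Proposition 1.** *Case $D=1/\sigma$.* We have $\Delta_i+\sigma|a_i|\le2|a_i|$ and $2|a_i|/n-\lambda\sigma|a_i|^2\le1/(\lambda\sigma n^2)$. Thus (EC.3) and (EC.4) give $\mathbb E[R]\le\lambda+1/(\lambda\sigma n)$.

*Case $D=1/r$.* Apply (EC.1) at $p_i=z^\circ(x^i)-ra_i/|a_i|$, reading $0/0$ as $0$. Convexity gives

$$\frac{c(p_i;y^i)-c(z_i;y^i)}n\ge2\lambda\big(r|a_i|+\langle a_i,z_i-z^\circ(x^i)\rangle\big).$$

The inner products sum to at least $\|f\|^2-\langle f,z^\circ\rangle\ge-1/4$. Also $|p_i-z^*(x^i)|\le3$. Hence $2\lambda r\sum_i|a_i|\le\Gamma+7$, and the bracket in (EC.4) is at most $-\Gamma+(\Gamma+7)/(\lambda rn)$. Since $\Gamma\ge-\lambda$ and $\lambda rn\ge1$, this is at most $\lambda+7/(\lambda rn)$.

*Case $D=d$.* Here we work with the original $n$ observations. Let $F(f)=\mathbb Ec(\Pi f(x);y)$, and let $\widehat F$ be its empirical version. Because $|\Pi f(x^i)-z_i|\le\sqrt\sigma|u_i|$, the quantity $\widehat F(f)+\lambda\|f\|^2$ exceeds the objective of (2) by at most $\sigma/(4\lambda n)$. Therefore

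$$\mathbb E[R]\le\lambda+\frac1{4\lambda n}+\mathbb E\sup_f\big[F(f)-\widehat F(f)-\lambda\|f\|^2\big].$$

Symmetrize, and replace the random signs by standard normal variables $\gamma_i$ using Jensen's inequality. The last term is then at most

$$\mathbb E\sup_f\Big[\frac{\sqrt{2\pi}}n\sum_i\gamma_i\,c(\Pi f(x^i);y^i)-\lambda\|f\|^2\Big].$$

Of two Gaussian processes with the same mean function, the one with larger mean-square increments has the larger expected supremum (Adler and Taylor 2007, Theorem 2.2.3). We may therefore replace each summand by $\langle G_i,f(x^i)\rangle$, with $G_i$ standard normal in $\mathbb R^d$. Maximizing the resulting quadratic bounds the expectation by $\pi d/(2\lambda n)$. ∎

**Proof of Proposition 4.** By (EC.1), $a_i=\mu_i-g_i/(2\lambda n)$, where $\mu_i\ge0$ is supported on $I$ and $\langle\mu_i,f(x^i)\rangle=0$. The identity $\|f\|^2=\sum_i\langle a_i,f(x^i)\rangle$ then gives $\|f\|\le1/\lambda$. The same bound holds for $f_{-i}$.

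Pairing each coordinate of $f$ with the constant function gives $|\sum_ia_i|\le\beta\|f\|$. Since $\beta\ge1$ and the $\mu_i$ are nonnegative,

$$\sum_i|\mu_i|^2\le\Big|\sum_i\mu_i\Big|^2\le(2\beta/\lambda)^2,\qquad\text{so}\qquad\mathbb E|\mu_i|\le\frac{2\beta}{\lambda\sqrt n}.$$

Let $\delta_i$ be the distance from $f_{-i}(x^i)$ to $\mathcal Z$. We use Theorem 1 of Srebro et al. (2010), for a loss with values in $[0,1]$ and a 2-Lipschitz derivative. With probability $1-n^{-2}$, every function in a class that has zero empirical loss has expected loss at most $C(\mathfrak R_n^2\log^3n+\log n/n)$. Here $\mathfrak R_n$ is the worst-case Rademacher complexity of the class.

Apply this to the loss $\min(t,0)^2$ and the unit ball of $\mathcal H$, for which $\mathfrak R_n\le n^{-1/2}$. Rescaling and summing over the coordinates in $I$ gives

$$\mathbb E\delta_i\le Cn^{-1/2}\log^{3/2}n\,\big(1+\mathbb E\|f_{-i}\|\big),$$

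where the added $1$ covers the exceptional event.

Now (EC.2) gives $\Delta_i^2\le|\mu_i|\delta_i+\Delta_i/(2\lambda n)$. Put $\Phi=\mathbb E\|f\|$. By Cauchy–Schwarz and the choice of $\lambda$,

$$\mathbb E\Delta_i\le C\lambda\sqrt{1+\Phi+\mathbb E\Delta_i}+\lambda^2.$$

Hence $\mathbb E\Delta_i\le C\lambda(1+\Phi)$. By (EC.3) and (EC.4), $\mathbb E[R]\le\lambda-\lambda\Phi^2/2+C\lambda(1+\Phi)=O(\lambda)$. ∎

**Proof of Proposition 6.** Let $V_n$ be the expected optimal value of (2), and let $c^*=\mathbb Ec(z^*(x);y)$. In this proof, $f$ solves (2) on $n+1$ observations with the usual weights $1/(n+1)$.

Its objective is the average of the leave-one-out objectives, and it is feasible for each leave-one-out problem. Strong convexity gives $V_{n+1}-V_n\ge\lambda\mathbb E\|f-f_{-i}\|^2$. Since $|\Pi f_{-i}(x^i)-f(x^i)|\le\|f-f_{-i}\|$, the regret at sample size $n$ satisfies

$$\mathbb E[R]\le V_{n+1}-c^*+\sqrt{(V_{n+1}-V_n)/\lambda}.$$

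The sequence $H_n=c^*+\epsilon-V_n$ is nonincreasing. It is at least $\lambda$, because $V_n\le c^*+\lambda$. Lipschitz continuity gives $V_1\ge c^*-1-1/(4\lambda)$, so $\lambda H_1\le5/4$.

If $\mathbb E[R]>\epsilon$ at size $n$, then $H_n\ge H_{n+1}+\lambda H_{n+1}^2$, and so

$$\frac1{H_{n+1}}-\frac1{H_n}\ge\frac\lambda{1+\lambda H_{n+1}}\ge\frac{4\lambda}9.$$

The increments of $1/H_n$ sum to at most $1/\lambda$. Hence there are at most $9/(4\lambda^2)=9/\epsilon^2$ such $n$. ∎

## EC.2. Tools for the Lower Bounds

For the linear kernel, rules are matrices with the Frobenius norm. Rescaling the decisions or the cost only reparametrizes $\lambda$ and multiplies the regret by a constant. When $\sigma=0$, the covariates may also be rescaled.

**LEMMA EC.1.** *For every $L$, there are nonnegative unit vectors $v_A\in\mathbb R^{12L}$, indexed by the subsets of an $L$-element set, with $\langle v_A,v_{A'}\rangle\le3/4$ whenever $A\ne A'$.*

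*Proof.* By Hoeffding's inequality, the fraction of binary words of length $6L$ that agree with a given word in more than three quarters of the positions is at most $e^{-3L/4}<2^{-L}$. Choose $2^L$ words greedily, replace each bit by $(1,0)$ or $(0,1)$, and normalize. ∎

For $k\ge4$, let $\mathcal X_k=\{x\in\{\pm k^{-1/2}\}^k:x_1>0\}$ and $e=(\sqrt k,0,\dots,0)$. Then $\langle e,x\rangle=1$ on $\mathcal X_k$. Put $q_x=\frac k2x-(\frac k2-1)e$. The number $\langle q_x,x'\rangle$ is one minus the Hamming distance between $x$ and $x'$, so

$$\langle q_x,x\rangle=1,\qquad-k\le\langle q_x,x'\rangle\le0\quad(x'\ne x),\qquad|q_x|\le k^{3/2}.$$

For a sample from $\mathcal X_k$, define

$$\widehat\Sigma=\frac1n\sum_ix^i(x^i)^T,\qquad\mathcal L(M)=\frac1n\sum_i\big(I-x^i(x^i)^T\big)Mx^i(x^i)^T.$$

Call the sample *regular* if $\|\widehat\Sigma-I/k\|\le1/(8k^2)$ and $\langle M,\mathcal L(M)\rangle\ge\|M\|^2/(4k)$ for every traceless $M$. The values of $\mathcal L$ are traceless. For a regular sample, it therefore has an inverse of norm at most $4k$ on the traceless matrices.

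**LEMMA EC.2.** *A uniform sample from $\mathcal X_k$ is regular with probability $1-O(k^4/n)$.*

*Proof.* We have $\mathbb E\widehat\Sigma=I/k$. For traceless $M$,

$$\mathbb E\langle M,\mathcal L(M)\rangle=\mathbb E|Mx|^2-\mathbb E\langle x,Mx\rangle^2\ge\Big(\frac1k-\frac2{k^2}\Big)\|M\|^2\ge\frac{\|M\|^2}{2k}.$$

Both $\widehat\Sigma$ and $\mathcal L$ are averages of independent orthogonal projections, of ranks $1$ and $k-1$. Their mean-square Frobenius deviations are at most $1/n$ and $k/n$. Apply Markov's inequality. ∎

**LEMMA EC.3.** *Consider an instance on $\mathcal X_k$ that meets Definition 2, except that $z^*$ and $z^\circ$ have norms at most $B$, where $B\ge\sqrt k$. Let $0<\lambda_0\le1$. It can be converted into a linear instance with the following properties.*

1. *On any sample where the original regret is at least $\lambda_0$ for all $\lambda\le\lambda_0$, the new regret is at least $\lambda_0/(8B)$ for all $\lambda>0$.*
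2. *The new feasible set is $(\mathcal Z\times\mathbb R)/(2B)$, and the margin is divided by $2B$.*

*Proof.* Append a free coordinate $t$ with additional cost $\lambda_0|t-1|$. The rule $\langle e,x\rangle$ makes this cost zero. Problem (2) separates between the old and new coordinates.

For $\lambda\ge\lambda_0$, (EC.1) shows that the new coordinate of $f$ has norm at most $\lambda_0/(2\lambda)\le1/2$. It therefore costs at least $\lambda_0/2$, and the total regret is at least $\lambda_0/2$ for every $\lambda$. Finally, divide decisions by $2B$ and use the cost $c(2Bz;y)/(4B)$. ∎

## EC.3. Proof of Proposition 2

Let $L=\lfloor(d-6)/26\rfloor$, $m=\lceil4n/L\rceil$, and $N=2Ln^3$. Then $\max(104,n/d)\le m\le Cn/d$. We use $26L+6$ coordinates and fix any others at zero. We first let the feasible set depend on the observation, and then remove this dependence.

**Step 1: Observation-dependent constraints.** Let $h(j)=j\bmod2L$. Take vectors $v_A\in\mathbb R^{24L}$ from Lemma EC.1, indexed by sets of residues. For nonempty $T\subseteq\{1,\dots,N\}$ with $|T|\le L$, let $p_T\in\mathbb R^{2L+1}$ list the coefficients of the polynomial $\prod_{j\in T}(X-j)^2$.

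A decision is $z=(w,p,t,\mu,\pi)$, where the last three entries are scalars. For a small $\eta>0$ and a number $n_0$ defined below, put

$$\omega_T=\big(v_{h(T)}/\sqrt m,\ \eta p_T,\ \eta(|T|-n_0/m),\ 0\big),\qquad\omega^*=(0,0,6\eta,\eta).$$

Each observation has one of the following types, where $1\le g\le m$, $1\le j\le N$, and the $e_g$ are the unit vectors of $\mathbb R^m$. Every constraint set is also intersected with the cube $\|z\|_\infty\le20$.

| Type | Feature $\psi$ | Constraint |
|---|---|---|
| ordinary $(g,j)$ | $e_g$ | $(w,p,t,\mu)\in\operatorname{conv}(\{\omega_T:j\in T\}\cup\{\omega^*\})$ |
| link $g$ | $(e_g-e_1)/2$ | $\mu=0$ |
| price | $m^{-1/2}\sum_ge_g$ | $\pi\ge7+t/(\eta\sqrt m)$ |
| pin $(g,\pm)$ | $\pm e_g$ | none |
| origin | $0$ | $z=0$ |

Each of the $3m+2$ nonordinary types has probability $\log(100m)/n$. For large $C_0$, these probabilities sum to at most $1/2$. The ordinary types share the remainder equally. Let $n_0$ be the expected number of ordinary observations among $n$.

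The outcome $y$ is the type. The cost is zero for nonordinary types. For type $(g,j)$ it is

$$\max_{A:\,h(j)\notin A}\Big(\langle v_A,w\rangle-\frac3{4\sqrt m}\Big)_+.$$

Let $S_g$ be the set of indices $j$ observed in group $g$. Call a sample *good* if it contains every nonordinary type, $1\le|S_g|\le L$ for all $g$, and $\xi=(\sum_g|S_g|-n_0)/m$ lies in $[-5,5]$.

Fix a sample size between $n$ and $n+n/d$. The sample is good with probability at least $1/2$, for the following reasons.

- Some nonordinary type is missing with probability at most $0.04$.
- The number of ordinary observations has mean within $m$ of $n_0$ and variance at most $8m\log(100m)\le m^2$. It is within $5m$ of $n_0$ with probability at least $15/16$.
- Each group count has mean between $L/10$ and $L/2$. For large $C_0$, Chernoff and union bounds show that, with probability at least $0.9$, all counts lie in $[1,L]$ and no index repeats.

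Let $W^*$ have every column equal to $(\omega^*,13/\sqrt m)$. The rule $W^*\psi$ is feasible for all types and has zero cost.

For a good sample, put $P=7+\xi\in[2,12]$, and let $W_S$ have columns $(\omega_{S_g},P/\sqrt m)$. This rule is feasible and has zero cost on the sample. Choose $\eta$ so that $\|W^*\|^2\le170$ and $\|W_S\|^2\le1+P^2+1/8$ for all good samples.

*Claim.* If $W$ is feasible on a good sample and

$$\|W\|^2\le1+P^2+1/4,\tag{EC.5}$$

then its expected cost is at least $1/(32\sqrt m)$.

To prove this, write the first four blocks of column $g$ as a mixture of $\omega^*$ and the $\omega_T$. Its polynomial vanishes on $S_g$. All the polynomials in the mixture are nonnegative, so only sets $T\supseteq S_g$ receive weight.

Let $1-\theta_g$ be the weight of $\omega_{S_g}$, and let $\bar\theta$ be the average of the $\theta_g$. By the link constraints, $\omega^*$ has the same weight $\mu_0$ in every column. Thus the $t$-entries of the columns satisfy

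$$\frac1{\eta m}\sum_gt_g\ge(1-\mu_0)\xi+6\mu_0+(\bar\theta-\mu_0)\ge\xi+\bar\theta.$$

The price constraint now gives $\sum_g\pi_g^2\ge(P+\bar\theta)^2\ge P^2+4\bar\theta$. Also $\langle v_{h(S_g)},w_g\rangle\ge(1-\theta_g)/\sqrt m$, so $\sum_g|w_g|^2\ge1-2\bar\theta$. By (EC.5), $\bar\theta\le1/8$.

In group $g$, at least half of the indices satisfy $h(j)\notin h(S_g)$. Each of them incurs cost at least $(1/4-\theta_g)/\sqrt m$. Averaging over the types proves the claim.

**Step 2: A single feasible set.** Give each type a label $s$. The pins have label $0$, the origin has label $1$, and the other types have distinct labels in $(0,1)$. Let $\mathcal C_s$ be the constraint set for label $s$. For $\delta>0$, define

$$x=\big((1+\delta s)(1,\psi),\ \delta^2s^2\big),\qquad\mathcal Z_\delta=\operatorname{conv}\bigcup_s\Big((1+\delta s)\mathcal C_s\times\big\{\tfrac14(1+\delta s,\ \delta^2s^2)\big\}\Big).$$

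Call the last two coordinates of a decision its *tags*. The new cost is the old cost evaluated at the remaining coordinates divided by $1+\delta s$.

A rule $W$ from Step 1 lifts to the linear rule

$$x\mapsto\big((1+\delta s)W\psi,\ \tfrac14(1+\delta s,\delta^2s^2)\big).$$

Lifting preserves feasibility and cost, and adds $1/8$ to the squared norm. The lift of $W_S$ has zero empirical cost. Hence, on a good sample, the solution of (2) obeys the norm bound (EC.5) for every $\lambda$.

Consider any rule that obeys this bound and is feasible on a good sample. In the rest of this proof, constants in $O(\cdot)$ may depend on $n$ and $d$, but not on $\delta$ or the rule. Write four times its tags as

$$(1+\delta s)(\alpha_0+\langle\alpha,\psi\rangle)+\alpha'\delta^2s^2,\qquad(1+\delta s)(\beta_0+\langle\beta,\psi\rangle)+\beta'\delta^2s^2.$$

At a sample point, membership in $\mathcal Z_\delta$ means that these equal $1+\delta\mathbb Es'$ and $\delta^2\mathbb Es'^2$. Here $s'$ is a random label distributed according to the mixture weights.

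For the first tag, the pins give $\alpha_0\pm\alpha_g\ge1$, and the origin gives $\alpha_0\le1+O(\delta^2)$. Thus $\alpha_0=1+O(\delta^2)$ and $\alpha=O(\delta^2)$. It follows that $\mathbb Es'=s+O(\delta)$ at every sample point.

For the second tag, use $(\mathbb Es')^2\le\mathbb Es'^2\le\mathbb Es'$. The pins give $\beta_0\pm\beta_g=O(\delta^3)$, and the origin then gives $\beta'=1+O(\delta)$. Consequently $\mathbb E(s'-s)^2=O(\delta)$ at every sample point.

There are finitely many labels, so the remaining coordinates of the decision lie within $O(\delta)$ of $\mathcal C_s$. These coordinates have the form $w_0+W\psi+O(\delta)$, and the origin forces $w_0=O(\delta)$. As $\delta\to0$, every limit point of $W$ therefore satisfies the hypotheses of the claim.

At a new ordinary observation, the output of the rule is within $O(\delta)$ of its output at a sample point in the same group. Projection thus moves it by $O(\delta)$. There are finitely many good samples. By compactness, for small enough $\delta$, every such rule has expected cost at least $1/(64\sqrt m)$ after projection.

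Finally, $|x|\le2$ and the lift of $W^*$ has norm at most $14$. Rescaling by absolute constants gives the required linear instance. ∎

## EC.4. Proof of Proposition 5

**Step 1: The instance.** Choose $k$ with $2n\le|\mathcal X_k|<4n$. Let $x$ be uniform on $\mathcal X_k$, and let $y=x$. Put $m=\lceil n^{2/3}\rceil$ and $\delta=n^{-1/2}$.

Split $\mathcal X_k$ into groups $X_1,\dots,X_m$ of size at most $\lceil4n/m\rceil$. Using Lemma EC.1 in each group, define

$$\Psi_T=m^{-1/2}(v_{T\cap X_1},\dots,v_{T\cap X_m}),\qquad T\subseteq\mathcal X_k.$$

Let $S$ be the set of distinct sample points, and let $n_0=\mathbb E|S|$. Call $T$ *typical* if its size is within $m$ of $n_0$. The Efron–Stein inequality gives $\operatorname{Var}|S|\le n$. So, with probability tending to one, $S$ is typical and the sample is regular. Assume both.

For typical $T$, put $P_T=2+(|T|-n_0)/m\in[1,3]$ and

$$\omega_T=(\Psi_T,P_T,\delta\mathbf 1_T),\qquad\omega^*=(0,4,\delta\mathbf 1_{\mathcal X_k}).$$

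Let $\Omega$ be the convex hull of all these points. Let $\Omega_x$ be the hull of $\omega^*$ and those $\omega_T$ with $x\in T$. For $\omega=(\Psi,P,u)$, define the linear rule

$$U_\omega x=\big(\omega\otimes x,\ (\langle u_te-\delta q_t,x\rangle)_{t\in\mathcal X_k}\big).$$

The second block of a decision must be nonnegative, and the first is free. The cost $c(z;x)$ is the distance from $z$ to the convex set $\{U_\omega x:\omega\in\Omega_x\}$.

The dimension is $O(nk)$, and $\|U_\omega\|\le5k^{3/2}$ on $\Omega$. The benchmark $U_{\omega^*}$ is always feasible and has zero cost. The rule $U_S=U_{\omega_S}$ is feasible and has zero cost on the sample.

**Step 2: The method returns $U_S$.** The gradient of $\omega\mapsto\|U_\omega\|^2$ at $\omega_S$ is $(2k\Psi_S,2kP_S,\chi)$, where $\chi_t=4k\delta\mathbf 1_{t\in S}+k(k-3)\delta\in[0,2k^2\delta]$. For large $n$, its inner product with $\omega_T-\omega_S$ is at least

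$$-\frac{2k}m|S\triangle T|+\frac{2kP_S}m\big(|T\setminus S|-|S\setminus T|\big)-\frac{2k^2}n|S\setminus T|\ \ge\ -\frac{10k}m|S\setminus T|.$$

Its inner product with $\omega^*-\omega_S$ is nonnegative. Taking convex combinations, every $\omega\in\Omega$ satisfies

$$\|U_\omega\|^2\ge\|U_S\|^2+\|U_\omega-U_S\|^2-\frac{10k}{m\delta}\sum_{t\in S}(\delta-u_t).\tag{EC.6}$$

Let $W$ solve (2). Write its cost at $x^i$ as $\epsilon_i=|Wx^i-U_{\omega_i}x^i|$, with $\omega_i\in\Omega$. Let $\epsilon$ be the mean of the $\epsilon_i$.

The first block of $W$ is a list of $k\times k$ matrices. Write it as $\hat\omega\otimes I+M$, where each matrix $M_a$ in the list $M$ is traceless. The number

$$\Big(\sum_a\big|(I-x^i(x^i)^T)M_ax^i\big|^2\Big)^{1/2}$$

is at most both $\epsilon_i$ and $\|M\|$. By regularity, its mean square is at least $\|M\|^2/(4k)$. Hence $\|M\|\le4k\epsilon$, and $|\omega_i-\hat\omega|\le\epsilon_i+4k\epsilon$.

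Take $\omega=\omega_i$ for an index with $\epsilon_i\le\epsilon$. The sample mean of $|(W-U_\omega)x|$ is then at most $16k\epsilon$. Since $\widehat\Sigma\succeq I/(2k)$, the same mean-square comparison gives

$$\|W-U_\omega\|\le32k^2\epsilon.$$

At a sample point $t$, coordinate $t$ of the second block is nonnegative under $W$ and equals $u_t-\delta$ under $U_\omega$. By Cauchy–Schwarz, $\sum_{t\in S}(\delta-u_t)\le\sqrt n\,\|W-U_\omega\|$.

We also have $\|U_\omega\|^2-\|W\|^2\le10k^{3/2}\|W-U_\omega\|$. Combining these bounds with (EC.6) and the optimality of $W$ gives

$$\epsilon\le\lambda\big(\|U_S\|^2-\|W\|^2\big)\le640\lambda k^3n^{1/3}\epsilon-\lambda\|U_\omega-U_S\|^2.$$

For $\lambda\le\lambda_0=1/(1000k^3n^{1/3})$, this forces $\epsilon=0$ and $W=U_\omega=U_S$.

**Step 3: The regret.** A new $x$ lies outside $S$ with probability at least $1/2$. For such an $x$, projection changes one coordinate of $U_Sx$, by $\delta$.

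If $x\in X_g$, testing against $v_{S\cap X_g}$ shows that $\omega_S$ is at distance at least $1/(4\sqrt m)$ from $\Omega_x$. Hence $R\ge\frac12\big(\frac1{4\sqrt m}-\delta\big)\ge\lambda_0$ for large $n$.

Lemma EC.3 with $B=5k^{3/2}$ gives the stated bound for all $\lambda$. The constant function has norm $|e|=\sqrt k$. ∎

## EC.5. Proof of Proposition 3

Let $k=\lceil3\log_2n\rceil$, let $x$ be uniform on $\mathcal X_k$, and let $y=x$. Put $J=\lfloor D/k^{12}\rfloor\ge1$ and $s=\sqrt{J/n}$. Then

$$\sigma J\le k^{-12},\qquad s\le k^{-6},\qquad\sum_{l=1}^J1/l\le k.$$

Throughout, $n$ is large, $S$ and $T$ are $n$-element subsets of $\mathcal X_k$, and constants in $O(\cdot)$ are absolute.

**Step 1: Encoding the sample.** Let $u_S=\mathbf 1_S/\sqrt n$, and define

$$\Psi_S=\frac1{\sqrt J}\bigoplus_{l=1}^Ju_S^{\otimes l},\qquad B_S(v)=\sqrt{Jn}\,\bigoplus_{l=1}^J\frac1l\sum_{j=1}^lu_S^{\otimes(j-1)}\otimes v\otimes u_S^{\otimes(l-j)}.$$

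For a pair $S,T$, write $\tau=|S\cap T|/n$, $h=\sum_{l=1}^J\tau^{l-1}$, and $\rho=(1-\tau)h=1-\tau^J$. Expanding the tensor products gives

$$\langle\Psi_S,\Psi_T\rangle=\tau h/J\in[1-\rho,1],\qquad\langle B_S(v),\Psi_T\rangle=h\langle v,\mathbf 1_T\rangle,$$

$$\langle B_S(v),B_T(v')\rangle=Jn\sum_{l=1}^J\frac1l\Big[\tau^{l-1}\langle v,v'\rangle+(l-1)\tau^{l-2}\langle v,u_T\rangle\langle v',u_S\rangle\Big].\tag{EC.7}$$

In particular, $|B_S(v)|^2\le Jnk|v|^2$ when $v\perp u_S$.

For $x\in S$, put $v_x^S=\mathbf 1_{\{x\}}-\mathbf 1_S/n$ and $b_x^S=B_S(v_x^S)$. Then $\sum_{x\in S}b_x^S=0$. The inner product $\langle b_x^S,\Psi_T\rangle$ equals $\rho$ if $x\in T$ and is nonpositive otherwise. Therefore

$$\sum_{x\in S}|\langle b_x^S,\Psi_T\rangle|\le2n\rho.\tag{EC.8}$$

For $x\in S\cap T$, direct calculation gives

$$\langle v_x^S,v_x^T\rangle\ge\tau|v_x^S|^2,\qquad\langle v_x^S,u_T\rangle=\frac{1-\tau}{\sqrt n},\qquad\sum_{x'\in T}|\langle v_x^S,v_{x'}^T\rangle|\le3.$$

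Also $|\langle v_{x'}^T,u_S\rangle|\le n^{-1/2}$. Substituting in (EC.7) yields

$$\langle b_x^S,b_x^S-b_x^T\rangle\le Jnk\rho,\qquad\sum_{x'\in T}|\langle b_x^S,b_{x'}^T\rangle|\le4Jnk.\tag{EC.9}$$

**Step 2: Dual vectors that cancel.** For regular $S$ and $x,x'\in S$, define

$$\theta_{xx'}=\frac1n(I-xx^T)\big[\mathcal L^{-1}(q_{x'}x'^T-I/k)\big]x.$$

Then $\theta_{xx'}\perp x$, $|\theta_{xx'}|\le4k^{5/2}/n$, and $\sum_x\theta_{xx'}x^T=q_{x'}x'^T-I/k$. Set

$$\gamma_x^S=\sum_{x'\in S}b_{x'}^S\otimes\theta_{xx'},\qquad\nu_x^S=b_x^S\otimes q_x-\gamma_x^S.$$

Since the $b_x^S$ sum to zero, $\sum_{x\in S}\nu_x^Sx^T=0$.

The map $(\alpha_{x'})\mapsto\sum_{x'}\alpha_{x'}v_{x'}^S$ is a contraction. Hence $|\gamma_x^S|^2\le Jnk\sum_{x'}|\theta_{xx'}|^2\le16Jk^6$, and $|\nu_x^S|^2\le4Jnk^4$. We need three further facts.

(a) If $x\in S\cap T$, then $\langle\nu_x^S,\Psi_T\otimes x\rangle=\rho$, and $|\langle\nu_x^S,\Psi_T\otimes w\rangle|\le9k^{5/2}\rho|w|$ for all $w$. In particular, $\nu_x^S\perp\Psi_S\otimes w$.

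(b) If $x'\in\mathcal X_k$ and $x'\ne x$, then $\langle\nu_x^S,\Psi_T\otimes x'\rangle\ge-9k^{5/2}$ for every $T$.

(c) If $T$ is also regular and $x\in S\cap T$, then $\langle\nu_x^S,\nu_x^S-\nu_x^T\rangle\le Ck^6Jn\rho$.

Facts (a) and (b) follow from (EC.8) and the properties of $q$ and $\theta$. In (b), the product $\langle b_x^S,\Psi_T\rangle\langle q_x,x'\rangle$ is nonnegative when $x\notin T$ and at least $-k$ otherwise.

For (c), assume $T\ne S$, so that $n\rho\ge1$. By (EC.9), the terms without $\gamma$ contribute at most $Jnk^4\rho$, and those with one $\gamma$ contribute $O(Jk^5)$. Those with two contribute $O(Jk^6)$.

**Step 3: The feasible set.** Decisions have four blocks. For regular $S$, define

$$U_Sx=\big(x,\ \langle e,x\rangle,\ \langle e,x\rangle\Psi_S,\ \Psi_S\otimes x/k\big),\qquad\tilde x=(\widehat\Sigma+\sigma I/n)^{-1}x.$$

Regularity gives $|\tilde x-kx|\le1/2$ on $\mathcal X_k$. Thus $|\tilde x|\le2k$, and $\alpha=\langle e,\tilde x\rangle$ lies in $[k/2,2k]$.

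Put $\zeta=\sigma k^3/n$ and $\Lambda=k^7/s$. For $x\in S$, let $na_x=U_S\tilde x+(0,0,0,k^3\nu_x^S)$. The rule and fitted decisions associated with these vectors in (EC.1) are

$$W_S=U_S(\widehat\Sigma+\sigma I/n)^{-1}\widehat\Sigma,\qquad z_x^S=U_Sx+(0,0,0,\zeta\nu_x^S).$$

Define

$$N_x^S=na_x-(\Lambda x,0,0,0)=\big(\tilde x-\Lambda x,\ \alpha,\ \alpha\Psi_S,\ \Psi_S\otimes\tilde x/k+k^3\nu_x^S\big),$$

$$\mathcal Z=\{z:\langle N_x^S,z-z_x^S\rangle\ge0\text{ for all regular }S\text{ and }x\in S\}.$$

We check that every $z_{x'}^T$ lies in $\mathcal Z$. If $x'=x$, facts (a) and (c) give

$$\langle N_x^S,z_x^T-z_x^S\rangle\ge\rho\big(k^2-3k-18\zeta k^{5/2}-C\sigma Jk^{12}\big)\ge0.$$

If $x'\ne x$, the first block contributes at least $2\Lambda/k-4k\ge k^6$. By (b) and the bound on $|\nu|$, the other blocks contribute at least $-O(k^{9/2})$. So the inequality holds in this case too.

The benchmark is $z^*(x')=(x',3\langle e,x'\rangle,0,0)$, which has norm $\sqrt{10k}$. In $\langle N_x^S,z^*(x')-z_x^S\rangle$, the first block contributes a nonnegative amount. The others contribute

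$$\alpha-\langle\tilde x,x\rangle/k^2-k^3\zeta|\nu_x^S|^2\ge\alpha-2>0.$$

So $z^*$ is feasible.

For $z^\circ(x')=(0,3\langle e,x'\rangle,0,0)$, the first block instead contributes at least $\Lambda-2k\ge\Lambda/2$. Moreover, $|N_x^S|\le\Lambda+O(k)+2k^5\sqrt{Jn}\le2\Lambda J$. Hence $z^\circ$ has margin at least $1/(4J)$.

**Step 4: The cost and the solution.** Let $\mathcal C_x=\operatorname{conv}(\{\Psi_T:x\in T\}\cup\{0\})$. Let $c(z;x)$ be the distance from the first and third blocks of $z$ to $\{x\}\times\mathcal C_x$. This cost vanishes at $z^*(x)$ and at $z_x^S$.

If $\lambda\le\lambda_0=1/(2\Lambda)$, then $g_x=(-2\lambda\Lambda x,0,0,0)$ is a subgradient of the cost at $z_x^S$. Since $2\lambda na_x+g_x=2\lambda N_x^S$, condition (EC.1) holds. The method therefore returns $W_S$ on the sample $S$.

**Step 5: The regret.** Let $x\notin S$ be a new point, and let $T$ be $S$ with its first observation replaced by $x$. Suppose $T$ is regular.

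We first show that projection changes little. For any $S'$, its overlaps with $S$ and $T$ differ by at most $1/n$. The function $J^{-1}\sum_l\tau^l$ is $J$-Lipschitz on $[0,1]$, so $|\langle\Psi_{S'},\Psi_S-\Psi_T\rangle|\le s^2$. It follows that

$$p=z_x^T+(0,\ s^2,\ \Psi_S-\Psi_T,\ 0)\in\mathcal Z.$$

We have $|p-U_Sx|\le s^2+\sqrt2s/k+2\sigma k^5s=O(s/k)$. Also $|W_Sx-U_Sx|=\frac\sigma n|U_S\tilde x|=O(s/k)$. Hence $|\Pi W_Sx-U_Sx|=O(s/k)$.

Next let $\ell=s^2\Psi_S-B_S(\mathbf 1_{\{x\}})/n$. By Step 1, $|\ell|^2\le2ks^2$ and $\langle\ell,\Psi_S\rangle=s^2$. For any set $T'$ containing $x$, with $\tau$ and $h$ computed from $S,T'$, we have $\langle\ell,\Psi_{T'}\rangle=(\tau-1)h/n\le0$. So $\Psi_S$ is at distance at least $s/\sqrt{2k}$ from $\mathcal C_x$, and

$$c(\Pi W_Sx;x)\ge\frac s{2\sqrt k}.$$

With probability tending to one, the $n+1$ points are distinct and both $S$ and $T$ are regular. Hence, with probability at least $1/2$ over the sample, $R\ge s/(4\sqrt k)\ge\lambda_0$ for all $\lambda\le\lambda_0$.

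Apply Lemma EC.3 with $B=\sqrt{10k}$. The resulting margin is at least $1/(8BJ)\ge1/D\ge r$. For every $\lambda>0$, the resulting regret is at least

$$\frac{\lambda_0}{8B}=\frac s{16\sqrt{10}\,k^{15/2}}\ge\frac{c_0}{\log^{14}n}\sqrt{D/n}.\qquad∎$$
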